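# Two-Sided Independent Noise Condition for Preserving Conditional Independence under Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a conditional independence relation survives if every variable is summed over several independent units, as in bulk gene expression data. The question goes back to Chu et al. (2003). Linearity is known to be sufficient, but the exact conditions available so far are integral identities that do not describe the causal mechanisms. We answer the question with a two-sided version of the Generalized Independent Noise (GIN) condition of Xie et al. (2024).

For analytic mechanisms, a non-degenerate conditioning vector of any dimension, and any fixed number $n\ge2$ of units, there are only two possibilities. Either a linear change of variables splits the model into two parts driven by disjoint noise terms, and the relation survives for every noise law, or it fails for all noise laws outside a closed nowhere dense set. We then give a necessary and sufficient graphical criterion: aggregation acts exactly like hidden confounding between the head of each nonlinear edge and every ancestor of its tail. Finally, for a single conditioning variable that is unbounded in both directions, we remove genericity and analyticity when the number of units is large and the tails are light.

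## 1. Introduction

Constraint-based causal discovery reads a causal graph from conditional independence relations (Spirtes et al., 2000). In many applications, the mechanisms operate inside units that are not measured separately. A bulk assay reports totals over cells, and economic records report totals over households or time steps. However, $X\perp Z\mid Y$ in each unit need not imply $\bar X\perp\bar Z\mid\bar Y$ for the totals. The total $\bar Y$ does not reveal how $Y$ is distributed among the units, and both $\bar X$ and $\bar Z$ may depend on that hidden information.

Existing results on this problem are of two types. The first type gives sufficient conditions. Chu et al. (2003) raised the problem for microarray data and gave such conditions for linear models and for singly connected binary networks (see also Danks and Glymour, 2001). Fan et al. (2024) showed that partial linearity suffices in a three-variable chain or fork.

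The second type gives exact analytic reformulations. Fan et al. (2024) express $\bar X\perp\bar Z\mid\bar Y$ as an integral equation over the hidden unit-level values. Luo et al. (2026) express it as the vanishing of a conditional covariance. They also prove that affine equations are necessary for a different property, the preservation of the functional form. These results concern three variables, and they leave open which mechanisms solve the integral identities. To our knowledge, neither a converse to the sufficient conditions nor a complete criterion for general graphs has been published.

Our starting point comes from a different problem. To locate latent variables in linear models, Xie et al. (2024) choose a linear combination that annihilates a cross-covariance matrix and ask whether it is truly independent of the other variables. Such a GIN constraint is an unconditional independence between linear forms, so it is inherited by sums of independent units. It is then natural to ask whether every conditional independence that survives aggregation comes from a constraint of this kind. We show that this is generically so, once linear combinations are allowed on both sides. Our contributions are as follows.

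1. We define the two-sided GIN condition and prove that, for generic noise, it characterizes the analytic mechanisms whose conditional independence survives aggregation (Theorem 1). The result allows latent variables, non-additive noise, conditioning vectors of any dimension, and any weighted sum of $n\ge2$ units.
2. We give a sound and complete graphical criterion for graphs with linear and nonlinear edges (Theorem 2).
3. For one conditioning variable that is unbounded in both directions, we prove that partial linearity is necessary without any genericity or smoothness assumption (Theorem 3).

Section 2 describes the model. Section 3 presents the condition and its graphical representation. Section 4 treats one conditioning variable, and Section 5 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1 Notation

We write $\perp$ for independence. A unit is a random vector $W=(X,Y,Z)\in\mathbb R^p\times\mathbb R^d\times\mathbb R^q$, with $p,q\ge1$ and $d\ge0$. For a vector $g$ in this space, $g^{Y}$, $g^{XY}$ and $g^{YZ}$ denote the indicated blocks. In a directed acyclic graph (DAG), each node counts as its own ancestor and descendant.

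Fix $n\ge2$ and non-zero weights $w_1,\dots,w_n$. For independent copies $W^{(i)}$ of $W$, the *aggregate* is
$$\bar W=(\bar X,\bar Y,\bar Z)=\sum_{i=1}^n w_iW^{(i)}.$$
Sums and means are special cases.

### 2.2 Unit-Level Model

We write the unit-level model in reduced form,
$$W=\Phi(\varepsilon_1,\dots,\varepsilon_r).$$
The noise terms are independent, and $\varepsilon_j$ has a density $\pi_j$ on an open interval $I_j$. Latent variables are absorbed into the *mechanism* $\Phi$. Let $I=\prod_jI_j$ and $g_j=\partial\Phi/\partial\varepsilon_j$. We assume:

- **A1 (Analyticity).** $\Phi$ is real analytic on $I$.
- **A2 (Non-degeneracy).** At some point $e^\circ\in I$, the vectors $g_1^Y(e^\circ),\dots,g_r^Y(e^\circ)$ span $\mathbb R^d$.

Both hold for any three disjoint sets of variables in an acyclic additive noise model with analytic equations.

A *noise law* is a tuple $\pi=(\pi_1,\dots,\pi_r)$ of densities. The space $\mathcal P$ of noise laws carries the $L^1$ topology. No moments are assumed.

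## 3. Two-Sided GIN Condition and Its Graphical Representation

We first recall the GIN condition. We then define its two-sided version, characterize it mathematically, and translate it into a graphical criterion.

### 3.1 GIN Condition

In Xie et al. (2024), an ordered pair of random vectors $(P,Q)$ follows the GIN condition if $\omega^\top Q\perp P$, where $\omega\neq0$ solves $\omega^\top\mathrm{Cov}(Q,P)=0$.

Take $P=(X,Y)$ and $Q=(Y,Z)$, and suppose that the partial covariance of $X$ and $Z$ given $Y$ vanishes. The forms $\omega^\top Q$ are then the linear combinations of the regression residual $Z-\Gamma Y$, and the condition reads
$$Z-\Gamma Y\perp(X,Y).$$
This is an independent noise condition in the sense of Shimizu et al. (2011), and it expresses partial linearity. It is one-sided, since it restricts $Z$ and leaves the law of $(X,Y)$ free.

### 3.2 Two-Sided GIN Condition

**Definition 1 (Two-Sided GIN Condition).** Let $\Gamma_1,\Gamma_2,\Omega_1,\Omega_2$ be constant matrices such that the rows of $\Omega_1$ and $\Omega_2$ together form a basis of $\mathbb R^d$. Either $\Omega_k$ may have no rows. Define the surrogate vectors
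$$U_1=(X-\Gamma_1Y,\ \Omega_1Y),\qquad U_2=(Z-\Gamma_2Y,\ \Omega_2Y).$$
We say that $W$ follows the *two-sided GIN condition* if $U_1\perp U_2$ for some such matrices. We say that $\Phi$ *splits* if, for some such matrices and some partition $S_1\cup S_2$ of the noise terms, each $U_k$ is a function of $\varepsilon_{S_k}$ alone.

If $\Phi$ splits, the two-sided GIN condition holds under every noise law. When $\Omega_2$ has no rows, we recover the condition of Section 3.1.

**Proposition 1 (Invariance under Aggregation).** *If $W$ follows the two-sided GIN condition, then $\bar X\perp\bar Z\mid\bar Y$ for every number of units and all weights.*

**Example 1.** Let $Y=(\varepsilon_1,\varepsilon_2)$, $X=Y_1^2+Y_2+\varepsilon_3$ and $Z=Y_1+Y_2^2+\varepsilon_4$. Neither $X$ nor $Z$ is linear in $Y$. Nevertheless, the mechanism splits, with $U_1=(X-Y_2,Y_1)$ and $U_2=(Z-Y_1,Y_2)$. Thus linearity of one side is not necessary when $d\ge2$.

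The following theorem gives the converse of Proposition 1.

**Theorem 1 (Mathematical Characterization).** *Assume A1 and A2, and fix $n\ge2$ and non-zero weights. The following statements are equivalent.*

*(a) $\Phi$ splits.*

*(b) $\bar X\perp\bar Z\mid\bar Y$ for every noise law.*

*(c) For all $e,e'\in I$ and all positive $s_j,s_j'$,*
$$\operatorname{rank}\sum_{j=1}^r\Big[s_j\,g_j^{XY}(e)\,g_j^{YZ}(e)^\top+s_j'\,g_j^{XY}(e')\,g_j^{YZ}(e')^\top\Big]\le d .$$

*If they fail, the noise laws with $\bar X\perp\bar Z\mid\bar Y$ form a closed nowhere dense subset of $\mathcal P$. More precisely, there is a noise law $\pi^*$ such that, for every $\pi\in\mathcal P$, the relation holds under $(1-t)\pi+t\pi^*$ for at most $2nr$ values of $t\in[0,1]$.*

Statement (a) involves neither $n$ nor the weights. Hence, for generic noise, pooling two units already destroys every relation that pooling any larger number destroys.

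Roughly speaking, the proof runs as follows. Near a single point the model is linear, and conditional independence supplies vectors $\omega$ that annihilate a cross-covariance matrix. These vectors may vary from point to point. An aggregate contains units at different points, and the same vectors must serve all of them. This forces them to be constant, so that the surrogate vectors are independent and not merely uncorrelated.

**Example 2.** For the fork $Y=\varepsilon_1$, $X=f(Y)+\varepsilon_2$, $Z=h(Y)+\varepsilon_3$, the mechanism splits if and only if $f$ or $h$ is affine. For the chain $X=\varepsilon_1$, $Y=f(X)+\varepsilon_2$, $Z=h(Y)+\varepsilon_3$ with $f$ non-constant, it splits if and only if $h$ is affine. In these models, partial linearity is therefore necessary for generic noise.

**Example 3 (The exceptional set can be non-empty).** Let $X=\varepsilon_1\varepsilon_2$, $Y=\varepsilon_1^2$ and $Z=\varepsilon_1^4+\varepsilon_3$. The variables $Y$, $X-\Gamma_1Y$ and $Z-\Gamma_2Y$ always involve $\varepsilon_1$, so the mechanism does not split. Now let $\varepsilon_2$ be standard Gaussian and all weights be one. Given all copies of $\varepsilon_1$ and $\varepsilon_3$, we have $\bar X\sim N(0,\bar Y)$. Hence $\bar X\perp\bar Z\mid\bar Y$ for every $n$.

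### 3.3 Graphical Criteria

Let $G$ be a DAG whose edges are labeled *linear* or *nonlinear*. A *model with graph $G$* has independent noise terms and equations
$$W_v=\sum_{u\to v\text{ linear}}b_{vu}W_u+f_v\big(W_{N(v)},\varepsilon_v\big).\tag{1}$$
Here $N(v)$ is the set of tails of the nonlinear edges into $v$, and $f_v$ is any measurable function.

Let $A,B,C$ be disjoint node sets with $A$ and $B$ non-empty. Let $H$ be the subgraph induced by the ancestors of $A\cup B\cup C$.

**Definition 2 (Choke Edge).** An edge $u\to v$ of $H$ is a *choke edge* if $u\in C$ and every directed path in $H$ that starts with this edge consists of linear edges.

This notion follows the side choke-point sets of Xie et al. (2024). Linearity below a choke set was introduced by Spirtes (2013), who used it to extend the rank constraints of trek separation (Sullivant et al., 2010) to partly nonlinear models.

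**Definition 3 (Aggregation Graph).** The *aggregation graph* $\bar G$ is obtained from $G$ as follows. For each nonlinear edge $s\to t$ and each ancestor $u$ of $s$, add a new latent node whose only children are $u$ and $t$.

**Theorem 2 (Graphical Criteria).** *Fix $n\ge2$ and non-zero weights. The following statements are equivalent.*

*(a) $\bar W_A\perp\bar W_B\mid\bar W_C$ in every model with graph $G$.*

*(b) Every path in $H$ between $A$ and $B$, regardless of edge directions, contains a choke edge.*

*(c) $C$ d-separates $A$ from $B$ in $\bar G$.*

*Moreover, consider the equations*
$$W_v=\sum_{u\to v}W_u+\sum_{u\in N(v)}W_u^2+\varepsilon_v .\tag{2}$$
*For an open dense set of noise laws, the conditional independence relations among their aggregates are exactly the d-separations of $\bar G$ among the nodes of $G$.*

**Example 4.** Consider $W_1\to W_2\to W_3\to W_4$, where only the last edge is nonlinear. The relation $\bar W_1\perp\bar W_3\mid\bar W_2$ always holds, because $W_4$ lies outside $H$. The relation $\bar W_1\perp\bar W_4\mid\bar W_2$ is not entailed, although both edges at $W_2$ are linear.

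**Remark 1.** The graphs $G$ and $\bar G$ have the same ancestral relations among the original nodes. Under faithfulness to $\bar G$, a method that allows latent confounders, such as FCI (Spirtes et al., 2000), therefore draws correct unit-level ancestral conclusions from the conditional independence relations of the aggregates. Theorem 2 shows that such faithfulness is attainable. Zhu et al. (2024) observed, in an interventional setting, that aggregation can create confounding. The graph $\bar G$ locates it exactly in the present setting.

## 4. One Conditioning Variable without Genericity

In Example 3, $Y$ acts as a variance, which is possible because it is non-negative. We now show that a scalar $Y$ that is unbounded in both directions admits no such exception. This section does not use the model of Section 2.2.

**Theorem 3 (Necessity of Partial Linearity).** *Let $(X,Y,Z)$ have a finite moment generating function near the origin. Suppose that $Y$ is scalar, has a density, and is unbounded above and below. Let all weights be one. The following statements are equivalent.*

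*(a) $\bar X\perp\bar Z\mid\bar Y$ for infinitely many $n$.*

*(b) $\bar X\perp\bar Z\mid\bar Y$ for all $n$.*

*(c) For some constant vector $\gamma$, either $X-\gamma Y\perp(Y,Z)$ or $Z-\gamma Y\perp(X,Y)$.*

Thus one of the two one-sided GIN conditions must hold.

**Example 5.** Let $Y\sim N(0,1)$, $X=\cos Y$ and $Z=\sin Y$. The partial covariance of $X$ and $Z$ given $Y$ is zero, so the relation holds in the Gaussian limit of the aggregates. By Theorem 3, it nevertheless fails for every sufficiently large finite $n$.

## 5. Conclusion

We showed that, for analytic mechanisms and generic noise, conditional independence survives aggregation exactly when the mechanism splits in the two-sided GIN sense. In a graph with linear and nonlinear edges, the relations that always survive are the d-separations of an explicit graph with latent confounders.

Two questions remain open. We have not classified the exceptional noise laws of Theorem 1 in general. In particular, we do not know whether Theorem 3 extends to $d\ge2$, with the two-sided condition, when $Y$ has a positive density. We also do not know whether analyticity in Theorem 1 can be weakened to continuous differentiability.

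## Appendix A. Proofs

We use three known results.

**Matroid intersection (Edmonds, 1970).** Let $a_1,\dots,a_N$ and $b_1,\dots,b_N$ be two families of vectors. The largest size of an index set on which both families are linearly independent equals
$$\min_{J}\big(\operatorname{rank}\{b_k:k\in J\}+\operatorname{rank}\{a_k:k\notin J\}\big).$$

**Pruning (Darwiche, 2009, Theorem 4.1).** In a DAG, $C$ d-separates $A$ from $B$ if and only if $A$ and $B$ are disconnected after we restrict to the ancestors of $A\cup B\cup C$ and delete all edges leaving $C$.

**Local limit theorem (Prokhorov, 1952).** For i.i.d. real variables with a density and finite variance, the density of the standardized sum converges in $L^1$ to the standard Gaussian density.

### A.1 Proof of Proposition 1

The vectors $U_k$ are linear in $W$, and the families $(U_1^{(i)})_i$ and $(U_2^{(i)})_i$ are independent. Hence
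$$(\bar X-\Gamma_1\bar Y,\ \Omega_1\bar Y)\perp(\bar Z-\Gamma_2\bar Y,\ \Omega_2\bar Y).$$
Two independent vectors remain independent given one function of each. Conditioning on $\Omega_1\bar Y$ and $\Omega_2\bar Y$ is the same as conditioning on $\bar Y$, and the claim follows. ∎

### A.2 Four Lemmas

Let $\mathcal X$ and $\mathcal Z$ be the coordinate subspaces of $X$ and $Z$. Call a pair of subspaces $(T_1,T_2)$ *adapted* if
$$T_1\oplus T_2=\mathbb R^{p+d+q},\qquad \mathcal X\subseteq T_1,\qquad \mathcal Z\subseteq T_2 .$$

**Lemma 1.** *$\Phi$ splits with partition $(S_1,S_2)$ if and only if there is an adapted pair such that $g_j(e)\in T_k$ for $k=1,2$, all $j\in S_k$ and all $e\in I$. In that case, $\Phi=\Phi_1(\varepsilon_{S_1})+\Phi_2(\varepsilon_{S_2})$.*

*Proof.* Suppose that $\Phi$ splits. The linear map $W\mapsto(U_1,U_2)$ is invertible, which gives the additive form. The pair $T_1=\ker U_2$, $T_2=\ker U_1$ is adapted and has the stated property.

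Conversely, take such an adapted pair. The linear forms that vanish on $T_2$ involve only $X$ and $Y$. Since $\mathcal X\cap T_2=0$, they restrict onto all linear forms on $\mathcal X$. They therefore have a basis of the form $U_1=(X-\Gamma_1Y,\Omega_1Y)$. Similarly, the forms that vanish on $T_1$ have a basis $U_2=(Z-\Gamma_2Y,\Omega_2Y)$.

Together these are a basis of all linear forms, so the rows of $\Omega_1$ and $\Omega_2$ form a basis of $\mathbb R^d$. Finally, $\partial U_1/\partial\varepsilon_j=0$ on the box $I$ for $j\in S_2$, and symmetrically for $U_2$. ∎

The next lemma is the linear-algebraic form of trek separation. Its reduction to matroid intersection is standard (Lovász, 1989).

**Lemma 2.** *Let $h_1,\dots,h_N\in\mathbb R^{p+d+q}$, where $h_1^Y,\dots,h_r^Y$ span $\mathbb R^d$. Suppose that $\sum_ks_k\,h_k^{XY}(h_k^{YZ})^\top$ has rank at most $d$ for all positive $s_k$. Then there is a set $J\subseteq\{1,\dots,N\}$ such that*
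$$T_1=\mathcal X+\operatorname{span}\{h_k:k\in J,\ k\le r\},\qquad T_2=\mathcal Z+\operatorname{span}\{h_k:k\notin J,\ k\le r\}$$
*form an adapted pair, with $h_k\in T_1$ for all $k\in J$ and $h_k\in T_2$ for all $k\notin J$.*

*Proof.* Expand a minor of order $d+1$ by the Cauchy–Binet formula. Distinct index sets contribute distinct monomials in $s$, so each contribution vanishes. Thus no $d+1$ indices are independent in both families $(h_k^{XY})$ and $(h_k^{YZ})$. By matroid intersection, some $J$ satisfies
$$\operatorname{rank}\{h_k^{YZ}:k\in J\}+\operatorname{rank}\{h_k^{XY}:k\notin J\}\le d .$$
Define $T_1'$ and $T_2'$ like $T_1$ and $T_2$, but without the restriction $k\le r$. The inequality says that $\dim T_1'+\dim T_2'\le p+d+q$. On the other hand, $T_1\subseteq T_1'$, $T_2\subseteq T_2'$, and $T_1+T_2$ is the whole space by the spanning assumption. Hence both inclusions are equalities and the sum is direct. ∎

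The following is a variant of the fact that convergence in total variation preserves conditional independence (Lauritzen, 2024).

**Lemma 3.** *Suppose that $X_k\perp Z_k\mid Y_k$ for all $k$. Suppose also that $(X_k,Y_k,Z_k)$ can be coupled with $(X,Y,Z)$ so that $P(Y_k\ne Y)\to0$ and $(X_k-X,Z_k-Z)\to0$ in probability. Then $X\perp Z\mid Y$.*

*Proof.* Let $f,f'$ be Lipschitz functions bounded by one. Write $u_k(Y_k)=E[f(X_k)\mid Y_k]$ and $u(Y)=E[f(X)\mid Y]$, with $|u_k|,|u|\le1$. Uniformly over measurable $h$ with $|h|\le1$,
$$E[u_k(Y)h(Y)]=E[f(X_k)h(Y_k)]+o(1)=E[u(Y)h(Y)]+o(1).$$
Hence $E|u_k(Y)-u(Y)|\to0$. We can therefore pass to the limit in
$$E[f(X_k)f'(Z_k)h(Y_k)]=E[u_k(Y_k)f'(Z_k)h(Y_k)].$$
This gives $E[f(X)\mid Y,Z]=u(Y)$, as required. ∎

The units are identically distributed. The last lemma shows that we may nevertheless give each of them its own noise law locally. For an array $e=(e_{ij})\in I^n$ with rows $e_i$, put
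$$\Psi(e)=\sum_iw_i\Phi(e_i).$$

**Lemma 4.** *Assume A1 and statement (b) of Theorem 1, and suppose that no $g_j$ vanishes identically. Then almost every $e\in I^n$ has the following property. If the entries of a random array $\eta$ are independent and have densities supported sufficiently close to the corresponding entries of $e$, then the $X$- and $Z$-blocks of $\Psi(\eta)$ are independent given its $Y$-block.*

*Proof.* Let $\tau=(\tau_1,\dots,\tau_r)$ be a tuple of maps from $\{1,\dots,n\}$ to itself, and put $e^\tau_{ij}=e_{\tau_j(i),j}$. Call $\tau$ *neutral* if $\Psi(e^\tau)=\Psi(e)$ for all $e$. The tuple of identity maps is neutral. Since $\Psi$ depends on every entry of $e$, each $\tau_j$ in a neutral tuple is onto, and hence a permutation.

By analyticity, almost every $e$ satisfies $\Psi(e^\tau)\ne\Psi(e)$ for all non-neutral $\tau$. Fix such an $e$. Choose an open box $R$ around $\Psi(e)$ whose closure contains none of these finitely many points $\Psi(e^\tau)$.

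Let $\rho_{ij}$ be the density of $\eta_{ij}$, and take the noise law $\pi_j=\frac1n\sum_i\rho_{ij}$. We can sample the noise of the $n$ units by drawing $\tau$ uniformly and then drawing the entries $\varepsilon_j^{(i)}$ independently from $\rho_{\tau_j(i),j}$. If the supports are small enough, there are two cases.

- Given a neutral $\tau$, the noise array has the law of $\eta^\tau$. So $\bar W$ has the law of $\Psi(\eta^\tau)=\Psi(\eta)$ and lies in $R$.
- Given a non-neutral $\tau$, the aggregate $\bar W$ is close to $\Psi(e^\tau)$ and lies outside $R$.

Thus the law of $\bar W$ given $\bar W\in R$ is the law of $\Psi(\eta)$. Conditioning on a product event $\{\bar X\in R_X,\ \bar Y\in R_Y,\ \bar Z\in R_Z\}$ preserves $\bar X\perp\bar Z\mid\bar Y$. ∎

### A.3 Proof of Theorem 1

Noise terms with $g_j\equiv0$ play no role, so we discard them.

**(a) ⇒ (b).** This is Proposition 1.

**(b) ⇒ (c).** By A1 and A2, almost every $e\in I^n$ has the property in Lemma 4 and is such that the vectors $g_j^Y(e_1)$ span $\mathbb R^d$. Fix such an $e$ and positive numbers $\sigma_{ij}$. For $\xi\in\mathbb R^{nr}$, define
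$$F_\delta(\xi)=\frac{\Psi\big((e_{ij}+\delta\sigma_{ij}\xi_{ij})_{ij}\big)-\Psi(e)}{\delta},\qquad D\xi=\sum_{i,j}w_i\sigma_{ij}\xi_{ij}\,g_j(e_i).$$
As $\delta\to0$, we have $F_\delta\to D$ in $C^1$ on compact sets.

Let $\xi$ be a standard Gaussian array, and let $\xi^\delta$ have its law conditioned on $\max|\xi_{ij}|\le\delta^{-1/2}$. By Lemma 4, $F_\delta(\xi^\delta)$ satisfies the conditional independence relation for small $\delta$.

To pass to the limit, let $D^+$ be a right inverse of the surjective block $D^Y$, and put
$$\Theta_\delta(\xi)=\xi+D^+\big(F_\delta^Y(\xi)-D^Y\xi\big).$$
Then $D^Y\Theta_\delta=F^Y_\delta$. On every fixed ball, $\Theta_\delta$ tends to the identity in $C^1$, so it is injective there for small $\delta$. By the change of variables formula and Scheffé's lemma, $\Theta_\delta(\xi^\delta)$ converges to $\xi$ in total variation.

Couple these two arrays so that they agree with probability tending to one. When they agree, $F_\delta^Y(\xi^\delta)=D^Y\xi$. Moreover, $\xi^\delta-\xi\to0$ in probability, so $F_\delta(\xi^\delta)-D\xi\to0$ in probability. By Lemma 3, the Gaussian vector $D\xi$ satisfies the conditional independence relation.

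Its covariance matrix therefore satisfies $\Sigma_{XZ}=\Sigma_{XY}\Sigma_{YY}^{-1}\Sigma_{YZ}$. Equivalently, the cross-covariance of its $(X,Y)$- and $(Y,Z)$-blocks,
$$\sum_{i,j}w_i^2\sigma_{ij}^2\;g_j^{XY}(e_i)\,g_j^{YZ}(e_i)^\top,$$
has rank $d$. Having rank at most $d$ is a closed condition. It thus holds for all $e\in I^n$, and also when $\sigma_{ij}=0$ for $i>2$. This is (c).

**(c) ⇒ (a).** For each $e\in I$, apply Lemma 2 to
$$g_1(e^\circ),\dots,g_r(e^\circ),\ g_1(e),\dots,g_r(e).$$
We obtain an adapted pair and a partition $(S_1,S_2)$ with $g_j(e)\in T_k$ for $j\in S_k$. The pair is determined by a subset of the first $r$ vectors, and these do not depend on $e$. So only finitely many combinations of a pair and a partition occur.

For each combination, the set of points $e$ at which it works is the zero set of finitely many analytic functions. These sets cover $I$, so one of them has positive measure. Since $I$ is connected, that set is all of $I$. By Lemma 1, $\Phi$ splits.

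**The exceptional set.** We use an interpolation argument of the kind applied to faithfulness by Boeken et al. (2024). Convergence of noise laws in $L^1$ implies convergence of the law of $\bar W$ in total variation. By Lemma 3, the set of noise laws with $\bar X\perp\bar Z\mid\bar Y$ is therefore closed.

Suppose that the relation fails under $\pi^*$, and let $\pi_t=(1-t)\pi+t\pi^*$. Let $\lambda$ be the law of $\bar Y$ under $\pi_{1/2}$. It dominates the law of $\bar Y$ under every $\pi_t$. For bounded $f$, let $Q_t[f]$ be the $\lambda$-density of the measure $E_{\pi_t}[f(\bar X,\bar Z);\ \bar Y\in\cdot\,]$. Expanding the product law of the $nr$ noise terms shows that $Q_t[f]$ is a polynomial in $t$ of degree at most $nr$.

The relation holds under $\pi_t$ if and only if, for all bounded $f_1(x)$ and $f_2(z)$,
$$Q_t[f_1f_2]\,Q_t[1]=Q_t[f_1]\,Q_t[f_2]\qquad\lambda\text{-a.e.}$$
Both sides have degree at most $2nr$. If the relation held for $2nr+1$ values of $t$, it would hold at $t=1$, which is false. Since $\pi_t\to\pi$ as $t\to0$, the exceptional set has empty interior. ∎

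### A.4 Proof of Theorem 2

**(b) ⇔ (c).** Apply the pruning criterion to $\bar G$. The latent node added for a nonlinear edge $s\to t$ and an ancestor $u$ of $s$ joins two nodes of $H$ exactly when $s\to t$ lies in $H$. We show that the pruned graph connects the same pairs of nodes of $H$ as does $H$ with its choke edges removed.

Edges of $H$ with tail outside $C$ belong to both graphs. If a latent node joins $u$ and $t$, then so does a directed path $u\to\dots\to s\to t$, and none of its edges is a choke edge.

Conversely, let $u\to v$ be an edge of $H$ with $u\in C$ that is not a choke edge. It starts a directed path in $H$ that ends with a nonlinear edge $s\to t$. Then $u$ is joined to $t$ by a latent node, and $v$ either equals $t$ or is joined to it in the same way.

**(b) ⇒ (a).** Partition the nodes of $H$ into $S_1\supseteq A$ and $S_2\supseteq B$ so that every crossing edge is a choke edge. On $H$, let $\tilde W$ solve (1) with the same noise terms, but with the coefficients of the crossing edges set to zero. Then $\tilde W_{S_k}$ is a function of $\varepsilon_{S_k}$ alone.

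The vectors $W$ and $\tilde W$ can differ only at descendants of heads of crossing edges. By Definition 2, no such node is the tail of a nonlinear edge of $H$. So the terms $\zeta_v=f_v(W_{N(v)},\varepsilon_v)$ are the same in both systems. Let $M_1$ hold the coefficients of the crossing edges, and $M_0$ those of the other linear edges. Then
$$W=(M_0+M_1)W+\zeta,\qquad \tilde W=M_0\tilde W+\zeta .$$
It follows that $\tilde W=W-\Gamma W$, where $\Gamma=(\mathrm{Id}-M_0)^{-1}M_1$.

Only the columns of $\Gamma$ indexed by $C$ can be non-zero, and $\Gamma$ is strictly triangular in a causal order. Hence $\tilde W_C$ is an invertible linear function of $W_C$. The vectors
$$U_1=(\tilde W_A,\tilde W_{C\cap S_1}),\qquad U_2=(\tilde W_B,\tilde W_{C\cap S_2})$$
thus have the form in Definition 1 and are independent. Proposition 1 gives (a).

**(a) ⇒ (b).** Take the equations (2), and let $\Phi=(W_A,W_C,W_B)$. Assumptions A1 and A2 hold, because $W$ is polynomial in $\varepsilon$ with an invertible Jacobian. By Theorem 1, $\Phi$ splits. Let $(T_1,T_2)$ and $(S_1,S_2)$ be as in Lemma 1, where we identify each node with its noise term. We show that $A\subseteq S_1$, that $B\subseteq S_2$, and that every crossing edge of $H$ is a choke edge.

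For $t\in H$, the vector $g_t(0)$ is non-zero with non-negative entries. For $t\notin H$, we have $g_t\equiv0$. Let $\mathbf 1_s$ be the coordinate vector of $s$ if $s\in A\cup B\cup C$, and zero otherwise. The chain rule gives
$$g_s=\mathbf 1_s+\sum_{t:\,s\to t}c_{ts}\,g_t,$$
where $c_{ts}=1$ for a linear edge and $c_{ts}=1+2W_s$ for a nonlinear edge. For $s\in S_k$, let $\Pi$ be the projection onto the other subspace along $T_k$. Applying $\Pi$ yields
$$0=\Pi\mathbf 1_s+\sum_{t:\ s\to t\text{ crossing in }H}c_{ts}\,g_t .\tag{3}$$

1. Suppose that $s\in A\cap S_2$. Then $\Pi\mathbf 1_s=\mathbf 1_s$, and (3) fails at $\varepsilon=0$ by non-negativity. So $A\subseteq S_1$, and likewise $B\subseteq S_2$.
2. It follows that $\Pi\mathbf 1_s=0$ for every $s\notin C$. By (3) at $\varepsilon=0$, no crossing edge of $H$ leaves such a node.
3. Differentiate (3) with respect to $\varepsilon_s$ at $\varepsilon=0$. By the additive form of $\Phi$, the vectors $g_t$ in the sum do not depend on $\varepsilon_s$. So the vectors $2g_t(0)$, taken over the nonlinear crossing edges $s\to t$, sum to zero. Hence there are no such edges.
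4. Let $u\to v$ be a crossing edge, and suppose that a descendant $s$ of $v$ is the tail of a nonlinear edge $s\to t$ of $H$. Every variable is a polynomial in $\varepsilon$ with non-negative coefficients, and $W_s$ contains the monomials $\varepsilon_u$ and $\varepsilon_v$. So $W_t$ and all its descendants contain $\varepsilon_u\varepsilon_v$. One of these descendants is a coordinate of $\Phi$, which contradicts the additive form.

This proves (b).

**The last assertion.** The preceding argument shows that the mechanism given by (2) does not split for any triple $(A,B,C)$ that violates (b). By Theorem 1, each such triple has a closed nowhere dense exceptional set. There are finitely many triples, so the complement of the union of these sets is open and dense. ∎

### A.5 Proof of Theorem 3

Proposition 1 gives (c) ⇒ (b), and (b) ⇒ (a) is immediate. Assume (a). We use exponential tilting with the mean of $Y$ held fixed, as in saddlepoint approximations of conditional laws (Barndorff-Nielsen and Cox, 1979).

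Let $K(x,\theta,z)=\log E\,e^{x^\top X+\theta Y+z^\top Z}$. For $(x,z,m)$ in a small product of balls around $(0,0,EY)$, the equation $\partial_\theta K=m$ has an analytic solution $\theta_{xz}(m)$. At this solution, put
$$L_{xz}(m)=K-\theta m,\qquad v_{xz}(m)=\partial^2_\theta K>0 .$$
Then $L_{xz}'=-\theta_{xz}$ and $L_{xz}''=-1/v_{xz}$. For any quantity indexed by $(x,z)$, write $\Delta F=F_{xz}-F_{x0}-F_{0z}+F_{00}$.

*Step 1: three identities.* Fix $(x,z,m)$. Under the tilt $(x,\theta_{xz}(m),z)$, the variable $Y$ has a density, mean $m$ and variance $v_{xz}$. Let $q^{(n)}_{xz}$ be the density of $\bar Y$ under this tilt, and let $q^{(n)}$ be its original density. Then
$$q^{(n)}_{xz}(y)=q^{(n)}(y)\;E\big[e^{x^\top\bar X+z^\top\bar Z}\mid\bar Y=y\big]\;e^{\theta_{xz}(y-nm)-nL_{xz}} .$$
For each $n$ in (a), the conditional expectation factorizes. Therefore
$$\Delta\log q^{(n)}(nm+\sqrt n\,t)=\sqrt n\,t\,\Delta\theta-n\,\Delta L$$
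for almost every $t$ at which the densities are positive.

By the local limit theorem, along a subsequence of these $n$, each of the four functions $\sqrt n\,q^{(n)}(nm+\sqrt n\,t)$ converges almost everywhere to the centered Gaussian density with the corresponding variance. So, for almost every $t$,
$$\sqrt n\,t\,\Delta\theta-n\,\Delta L\ \longrightarrow\ -\tfrac12t^2\,\Delta(1/v)-\tfrac12\Delta\log v .$$
Convergence at two values of $t$ forces $\Delta\theta=\Delta L=0$. The limit then vanishes for almost every $t$. We obtain
$$\Delta L=0,\qquad\Delta(1/v)=0,\qquad\Delta\log v=0 .$$

*Step 2: choosing a side.* The pairs $\{1/v_{xz},1/v_{00}\}$ and $\{1/v_{x0},1/v_{0z}\}$ have the same sum and the same product, so they coincide. Thus
$$(v_{x0}-v_{00})(v_{0z}-v_{00})=0\qquad\text{for all }(x,z,m).$$
By analyticity, one factor vanishes identically. By symmetry, we may assume that it is the first.

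Then $L_{x0}(m)-L_{00}(m)=\alpha(x)+\psi(x)m$ for analytic functions $\alpha$ and $\psi$ that vanish at $0$. Since $\Delta L=0$,
$$L_{xz}(m)=L_{0z}(m)+\alpha(x)+\psi(x)m .$$
Differentiating in $m$ gives $\theta_{xz}=\theta_{0z}-\psi(x)$. Hence, for each small $x$,
$$K(x,\theta,z)=\alpha(x)+K(0,\theta+\psi(x),z)$$
on an open set of $(\theta,z)$. By uniqueness of Laplace transforms,
$$E\big[e^{x^\top X}\mid Y,Z\big]=e^{\alpha(x)+\psi(x)Y}\quad\text{a.s.}\tag{4}$$

*Step 3: linearity.* Apply the conditional Cauchy–Schwarz inequality to (4). For small $x,x'$ with midpoint $x''$, almost surely,
$$\big[\alpha(x)+\alpha(x')-2\alpha(x'')\big]+\big[\psi(x)+\psi(x')-2\psi(x'')\big]\,Y\ge0 .$$
Since $Y$ is unbounded in both directions, the second bracket is zero. So $\psi(x)=x^\top\gamma$ for some $\gamma$. By (4), the conditional moment generating function of $X-\gamma Y$ given $(Y,Z)$ is non-random near the origin. Hence $X-\gamma Y\perp(Y,Z)$. ∎
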